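\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Propriety for the Density Ratio I-Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imputation methods usually have to be compared without access to the values
they are meant to replace. Why can a score computed from incomplete data still
put the truth first? \citet{naf2023} proved that their density ratio (DR)
I-Score does so, by factoring the imputation density and splitting a
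Kullback--Leibler divergence into a marginal and a conditional divergence. In
this paper, we prove the same theorem without either step. The density ratio
between complete cases and true data is a function of the observed entries, so
no imputation can change its distribution. Propriety then follows in one line
from $\log s\le s-1$. The argument treats all projections and missingness
patterns at once, and assumes neither overlapping supports nor finite scores.
It also applies when the logarithm is replaced by another concave nondecreasing
function.
\end{abstract}

\noindent\textit{Keywords and phrases:} Missing Values, Proper Scores, Density
Ratios, Random Projections, KL-Divergence.

\section{Introduction}

An analyst with an incomplete data set can choose among many imputation
methods, but can rarely check them against the missing values. To guide this
choice, \citet{naf2023} introduced Imputation Scores (I-Scores), which are
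called proper if no imputation scores higher than the true distribution. Their
density ratio (DR) I-Score compares imputed observations with complete cases on
randomly chosen subsets of the variables. Their main theorem
\citep[Proposition~4.1]{naf2023} states that this score is proper, provided
that on each subset the conditional distribution of the missing given the
observed variables does not change between missingness patterns.

The theorem is immediate if the data are missing completely at random (MCAR).
The true data then have the distribution of the complete cases, and their
Kullback--Leibler (KL) divergence from the complete cases is zero. In general
this divergence is positive, and one has to show that no imputation gets closer.

The existing argument does so through the chain rule. It fixes a projection and
a pattern, factors the imputation density into a marginal and a conditional
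density, and splits the divergence into two integrals. Iterated integration
identifies one as a marginal divergence and the other as an average of
conditional divergences, each of which is nonnegative. \citet{naf2025} use the
same decomposition when they revisit the theorem.

We give a proof in which the imputation density is never factored and no
divergence is decomposed. It uses the fact that a function of the observed
entries has the same distribution under every imputation, together with the
inequality $\log s\le s-1$. No result on divergences is needed. The device is
adapted from the classical verification of maximum entropy distributions
\citep{csiszar1975,cover2006}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:example}
shows the idea on two variables. Section~\ref{sec:scores} states the theorem and
an extension. Section~\ref{sec:related} compares the argument with earlier ones,
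and Section~\ref{sec:discussion} closes the paper. Complete proofs are in
Appendix~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

We keep close to the notation of \citet{naf2023}. A data vector $x\in\R^d$ comes
with a pattern $m\in\{0,1\}^d$, where $m_j=1$ marks $x_j$ as missing. Its
observed and missing parts are $o(x,m)=(x_j)_{j:m_j=0}$ and
$o^c(x,m)=(x_j)_{j:m_j=1}$. Let $P^*$ be the true joint distribution of data and
pattern $(X,M)$. We only see the \emph{incomplete record} $(M,o(X,M))$, whose
distribution under $P^*$ is called $P$.

A projection is a set $A\subseteq\{1,\ldots,d\}$, and $x_A$, $m_A$ are the
corresponding subvectors. Projections are drawn from a distribution
$\mathcal{K}$ with support $\mathcal{A}$. For $A\in\mathcal{A}$, the support
$\mathcal{M}_A$ of $M_A$ is taken to contain the complete pattern $\mathbf{0}$,
since the score is otherwise undefined.

Let $H$ be any distribution of $(X,M)$ under which $M$ has its true
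distribution. We write $\E_H$ for the expectation over $(X,M)\sim H$ and an
independent $A\sim\mathcal{K}$. The densities of $X_A$ given $M_A=m_A$ under $H$
and $P^*$ are $h_{m_A}$ and $p^*_{m_A}$. They are finite-valued and refer to a
common $\sigma$-finite measure $\mu_A$. For $m_A=\mathbf{0}$, the true density
is that of the complete cases on $A$, written $p_A(\cdot\mid M_A=\mathbf{0})$.
We set $\log 0=-\infty$.

\section{Motivating Example}\label{sec:example}

Take $d=2$ and $A=\{1,2\}$, and let only $X_2$ be subject to missingness.
Suppose that $X_1\sim\mathcal{N}(0,1)$ among complete cases, that
$X_1\sim\mathcal{N}(\delta,1)$ among incomplete cases, and that $X_2$ given
$X_1$ has the same density in both groups. Write $q$ and $t$ for the true joint
densities in the two groups. Whatever the common conditional density is,
\[
  q(x_1,x_2)=e^{\delta^2/2-\delta x_1}\,t(x_1,x_2).
\]
An imputation gives the incomplete cases some density $h$, and is rated by the
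mean of $\log(q/h)$ under $h$. Wherever $h>0$,
\[
  \log\frac{q}{h}\;\le\;\Big(\frac{\delta^2}{2}-\delta x_1\Big)
  +\Big(\frac{t}{h}-1\Big),
\]
with equality if $h=t$. Imputing $X_2$ leaves $X_1$ untouched, so the first
bracket has mean $-\delta^2/2$ for every imputation. The second has mean at most
zero, because $t$ integrates to one. Hence no imputation exceeds the value
$-\delta^2/2$ attained by the truth. At no point did we look at how $X_2$ is
imputed given $X_1$, and the general proof will not do so either.

\section{Propriety of Scores for Imputations}\label{sec:scores}

Both definitions in this section are due to \citet{naf2023}. As in
\citet{naf2025}, we make explicit that an imputation distribution is a joint
distribution of data and pattern.

\subsection{Imputation Score (I-Score)}

An imputation must preserve the patterns and the observed entries. The
imputation distributions compatible with $P$ therefore form the set
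\begin{equation}\label{eq:HP}
  \mathcal{H}_P:=\{H:\ (M,o(X,M))\text{ has distribution $P$ under }H\},
\end{equation}
which contains $P^*$.

\begin{definition}\textbf{Proper I-Score}\\
A function $S_{NA}(H,P)$ with values in $[-\infty,\infty)$ is a proper I-Score
if $S_{NA}(H,P)\le S_{NA}(P^*,P)$ for every $H\in\mathcal{H}_P$.
\end{definition}

\subsection{Density Ratio I-Score}

We abbreviate the imputed, true and complete-case densities, evaluated at the
random point $X_A$, by
\begin{equation}\label{eq:htq}
  h:=h_{M_A}(X_A),\qquad t:=p^*_{M_A}(X_A),\qquad
  q:=p_A(X_A\mid M_A=\mathbf{0}).
\end{equation}
Thus $h>0$ almost surely under $H$, and $t>0$ almost surely under $P^*$.

\begin{definition}\textbf{Density Ratio I-Score}\\
The DR I-Score of $H\in\mathcal{H}_P$ is $S^*_{NA}(H,P):=\E_H[\log(q/h)]$.
\end{definition}

In particular, $S^*_{NA}(P^*,P)=\E_{P^*}[\log(q/t)]$. We can now state the
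theorem.

\begin{proposition}[\citealp{naf2023}]\label{prop:main}
Suppose that for all $A\in\mathcal{A}$ and all $m_A,m'_A\in\mathcal{M}_A$, the
conditional densities under $P^*$ satisfy
\begin{equation}\label{eq:cond}
  p^*\big(o^c(x_A,m_A)\mid o(x_A,m_A),\,M_A=m'_A\big)
  =p^*\big(o^c(x_A,m_A)\mid o(x_A,m_A)\big).
\end{equation}
Then $S^*_{NA}$ is a proper I-Score.
\end{proposition}

Appendix~\ref{sec:proofs} contains the proof. Its point is that \eqref{eq:cond}
gives $q=Rt$, where $R$ can be computed from $A$ and the incomplete record. In
Section~\ref{sec:example}, this factor was $e^{\delta^2/2-\delta X_1}$. We add
three comments on the scope of the result.
\begin{itemize}
\item[(i)] Condition \eqref{eq:cond} is the hypothesis of the original theorem,
and it holds under MCAR. \citet{naf2023} describe it as missing at random (MAR)
on each projection, but it is strictly stronger than the usual MAR condition
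\citep[Proposition~2.2]{naf2024}. Under the usual condition alone, the score
need not be proper \citep[Section~4.1]{naf2025}.
\item[(ii)] The proof only uses that the left side of \eqref{eq:cond} is the
same for $m'_A=m_A$ and $m'_A=\mathbf{0}$, which is the complete-case
restriction of \citet{little1993}. It therefore also covers the version in
\citet[Section~4.1]{naf2025}, where the extended MAR condition of
\citet{deng2022} is assumed on each projection.
\item[(iii)] Every step remains valid conditionally on $(A,M_A)$. The inequality
thus holds for each projection and pattern separately, and so for any other
nonnegative weighting of them.
\end{itemize}

\subsection{Other Functions of the Density Ratio}

The chain rule is specific to the logarithm, whereas every concave function
lies below its tangents. The same argument thus gives the following extension,
which is not needed for Proposition~\ref{prop:main}.

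\begin{proposition}\label{prop:psi}
Let $\psi:[0,\infty)\to\R$ be concave and nondecreasing. Under the hypothesis of
Proposition~\ref{prop:main}, $S^{\psi}_{NA}(H,P):=\E_H[\psi(q/h)]$ is a proper
I-Score.
\end{proposition}

For $\psi(r)=\min(r,1)/2$, this score is the Bayes error of classifying imputed
against complete cases with balanced classes, averaged over projections and
patterns. For $\psi(r)=\sqrt{r}$, it is their average Hellinger affinity.

\section{Further Related Work}\label{sec:related}

Two lines of work are close to ours. The first concerns missing data. Our proof
shares its use of \eqref{eq:cond} with that of \citet{naf2023}, and
$\log s\le s-1$ is the inequality behind the nonnegativity of the KL divergence,
which they invoke. What is removed is the work in between: carrying
\eqref{eq:HP} over to each projection, forming the conditional densities of $H$,
and evaluating two iterated integrals. A single equality in distribution
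replaces these steps. More recently, \citet[Lemma~C.1]{simas2026} solved the
corresponding minimization for one pattern, on a finite state space with a
strictly positive reference. They expand three divergences and sum out the
missing coordinates to obtain a Pythagorean identity. Propriety requires only an
upper bound that is attained at $P^*$, so we do not need this identity.

The second line concerns minimizing a divergence under constraints, and the
device we use belongs to it. If a log density ratio has the same mean under all
feasible distributions, one may exchange the distribution under which it is
averaged. This underlies the characterization of $I$-projections in
\citet{csiszar1975} and the maximum entropy argument in
\citet[Theorem~12.1.1]{cover2006}. For a prescribed marginal,
\citet{diaconis1982} show that keeping the conditional distribution fixed
minimizes every $f$-divergence, and Proposition~\ref{prop:psi} is a form of this
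fact for imputations. One could also deduce Proposition~\ref{prop:main} from the
theorem that a statistic cannot increase the KL divergence and a sufficient
statistic preserves it \citep{kullback1951}, but that theorem would then carry
the whole argument. None of these results is used in our proofs.

\section{Discussion}\label{sec:discussion}

We have given a self-contained proof that the DR I-Score is proper, under the
original hypothesis and for every compatible imputation. The theorem is that of
\citet{naf2023}, and our contribution is the shorter route to it. The score of
the true data is the mean of a quantity that imputation cannot alter, and one
tangent line turns this mean into an upper bound for all competitors.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proposition}[Restatement of Proposition~\ref{prop:main}]
If \eqref{eq:cond} holds for all $A\in\mathcal{A}$ and
$m_A,m'_A\in\mathcal{M}_A$, then $S^*_{NA}(H,P)\le S^*_{NA}(P^*,P)$ for every
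$H\in\mathcal{H}_P$.
\end{proposition}

\begin{proof}
Let $h,t,q$ be as in \eqref{eq:htq}. When $M_A=m_A$, put
\[
  a:=p^*\big(o(X_A,m_A)\mid M_A=m_A\big),\qquad
  b:=p^*\big(o(X_A,m_A)\mid M_A=\mathbf{0}\big),
\]
and let $R:=b/a$, with $R:=0$ if $a=0$. The pair $(a,R)$ is a function of $A$
and the incomplete record, so by \eqref{eq:HP} it has the same distribution
under $H$ as under $P^*$.

By \eqref{eq:cond}, $t=ak$ and $q=bk$ with the same conditional density $k$.
Under $P^*$ we have $t>0$ and hence $a>0$ almost surely, so $a>0$ almost surely
under $H$ as well. Thus $q=Rt$ almost surely under both distributions, and
$\log s\le s-1$ gives
\[
  S^*_{NA}(H,P)=\E_H\Big[\log\frac{Rt}{h}\Big]
  \le\E_H[\log R]+\E_H\Big[\frac{t}{h}\Big]-1
  \le\E_{P^*}[\log R]=S^*_{NA}(P^*,P).
\]
Here $\E_H[t/h]\le1$ because, given $(A,M_A)$, the mean of $t/h$ is the integral
of the probability density $p^*_{M_A}$ over $\{h_{M_A}>0\}$. Likewise
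$\E_H[R]=\E_{P^*}[q/t]\le1$. As $\log R\le R$, every expectation in the display
is therefore well defined in $[-\infty,\infty)$.
\end{proof}

\noindent\textbf{Reference Measures.} The marginal and conditional densities
above have their usual meaning when $\mu_A$ is a product, for instance of
Lebesgue and counting measures. For an arbitrary $\mu_A$, condition
\eqref{eq:cond} is read as an equality of conditional distributions. It then
says that $X_A$ and $M_A$ are independent under $P^*$ given $U:=o(X_A,m_A)$. By
Bayes' formula, $p^*_{m'_A}$ is the true density of $X_A$ times
$w_{m'_A}:=P^*(M_A=m'_A\mid U)/P^*(M_A=m'_A)$. The proof applies unchanged, with
that density as $k$, $a=w_{m_A}$ and $b=w_{\mathbf{0}}$.

\begin{proposition}[Restatement of Proposition~\ref{prop:psi}]
Under the same hypothesis, $S^{\psi}_{NA}(H,P)\le S^{\psi}_{NA}(P^*,P)$ for
every $H\in\mathcal{H}_P$ and every concave nondecreasing
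$\psi:[0,\infty)\to\R$.
\end{proposition}

\begin{proof}
Keep $R$ from the previous proof. Let $c(0):=0$ and $c(r):=r\psi'_+(r)\ge0$ for
$r>0$, where $\psi'_+$ is the right derivative. By concavity,
\[
  \psi(rs)\le\psi(r)+c(r)(s-1)\qquad\text{for all }r,s\ge0.
\]
The case $r=1$ shows that $\psi$ grows at most linearly, and the case $s=0$ that
$0\le c(r)\le\psi(r)-\psi(0)$. Since $\E_H[R]\le1$, both $\psi(R)$ and $c(R)$
are integrable. Integrating over $\{h_{M_A}>0\}$ as before gives
$\E_H[c(R)\,t/h]\le\E_{P^*}[c(R)]=\E_H[c(R)]$. Taking $r=R$ and $s=t/h$, we
conclude that
\[
  S^{\psi}_{NA}(H,P)\le\E_H[\psi(R)]=\E_{P^*}[\psi(R)]
  =S^{\psi}_{NA}(P^*,P).\qedhere
\]
\end{proof}

\end{document}
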